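# The Limits of Inertial Acceleration for Nonconvex Penalized Least Squares with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial variants of the alternating direction method of multipliers are commonly compared by iteration count and objective value on $\ell_{1/2}$ and SCAD least squares problems with Gaussian matrices. We determine the optimal trade-off between these two quantities. We assume proportional dimensions, an i.i.d. signal, positive Gaussian noise, a fixed concave penalty and a level-boundedness condition. For $t$ up to a small power of the dimension, a scalar variational problem gives the best normalized objective value $J_t$ attainable with $t$ gradient evaluations by an arbitrary adaptive method, which may even know the signal. For the $\ell_{1/2}$ penalty, $J_t$ approaches its limit at the exact order $1/t$, so no inertial scheme of this kind has an accelerated optimality gap. For SCAD, both this regime and a linear one occur. Under a stability condition, the optimal linear rate equals the de Almeida–Thouless parameter. Under a further uniqueness condition, it is attained without knowledge of the signal by a recursive inertial step with a negative coefficient.

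**Keywords:** nonconvex optimization; inertial term; alternating direction method of multipliers; oracle complexity; approximate message passing

**MSC:** 90C26; 90C60; 65K05; 62J07

## 1. Introduction

Nonconvex penalties are used in signal processing and statistics because they select sparse solutions with less bias than the $\ell_1$ norm. The basic model is

$$\min_{x,y}\ \sum_{i=1}^n h(x_i)+\tfrac12\|y\|_2^2\quad\text{s.t. } Ax-y=b,\tag{1}$$

with $A\in\mathbb R^{m\times n}$. We write $F(x)=\sum_i h(x_i)+\frac12\|Ax-b\|_2^2$. Two standard choices are the $\ell_{1/2}$ penalty $h(u)=\kappa|u|^{1/2}$ [2] and the smoothly clipped absolute deviation (SCAD) penalty [3]. The latter is the even function with

$$h(0)=0,\qquad h'(u)=\min\Big\{\kappa,\frac{(a\kappa-u)_+}{a-1}\Big\}\quad(u>0),\qquad \kappa>0,\ a>2.\tag{2}$$

The alternating direction method of multipliers (ADMM) suits the two-block form (1), and its convergence to critical points is well studied [4,5]. Many variants add inertia to gain speed. Building on Wang et al. [6], Li, Lan and Lin [1] proposed NIP-ADMM, which extrapolates both blocks and feeds

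$$\bar y^k=y^k+\eta(y^k-\bar y^{k-1})\tag{3}$$

into the $x$-subproblem. They tested it on both penalties with Gaussian matrices. In every row of their Tables 2 and 4, NIP-ADMM stops earlier than the competing inertial method, but at a larger objective value. Convergence to critical points says nothing about such a trade-off. This leads to our question: *what is the smallest objective value that any method can reach on these problems in $t$ iterations?*

Several earlier results bear on this question. Loh and Wainwright [7] proved linear convergence up to statistical precision under restricted strong convexity. Pedregosa and Scieur [8] found average-case optimal methods for quadratics. For approximate message passing (AMP) [9–12], Sakata and Xu [13] identified the de Almeida–Thouless condition as the stability condition for SCAD. Vilucchio et al. [14] proved that, under a condition of this type, AMP reaches the asymptotic minimum of weakly convex models. The optimality results in [15,16] concern estimation error rather than the objective. For spin glasses, El Alaoui, Montanari and Sellke [17] described the limiting value of incremental AMP by stochastic control, and Huang and Sellke [18] proved a matching barrier for Lipschitz algorithms. None of these works gives the optimal dependence of the objective in (1) on $t$.

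Under the Gaussian model of Assumption 1, we prove the following.

1. For $t$ up to a small power of $n$, the best value of $F/m$ attainable with $t$ gradients is given by a variational quantity $J_t$ (Theorem 1). Methods may be adaptive, randomized and discontinuous, and may know the signal.
2. If a system of two scalar equations has no stable solution, then $J_t-J_\infty$ has exact order $1/t$ (Theorem 2). This is always the case for $\ell_{1/2}$.
3. If the relevant solutions are strictly stable, then $J_t-J_\infty=\Lambda_*^{t+o(t)}$ for an explicit $\Lambda_*<1$ (Theorem 3).
4. If in addition the Bayes state evolution has a unique fixed point, the rate $\Lambda_*$ is attained without the signal by the recursion (3) with $\eta<0$ (Theorem 4).

The last method is AMP in the variables of (1), and its optimality is what is new. Our variational problem is modeled on [17], and the conditioning of a Wishart matrix on adaptive queries follows Braverman et al. [19]. The main step toward the $1/t$ bound shows that a Lagrange multiplier has a square-integrable density. It adapts the method of regularity via duality [20].

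Section 2 contains definitions and quoted results. Section 3 presents the algorithm and proves the theorems. Section 4 applies them to the two penalties, and Section 5 concludes.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 1.**

(i) $m=\lfloor\delta n\rfloor$ with $\delta>0$, and $b=Ax^\natural+w$. The entries of $A$ are $N(0,1/m)$, those of $w$ are $N(0,\sigma^2)$ with $\sigma>0$, and those of $x^\natural$ are copies of a variable $X$ with $\mathbb EX^4<\infty$. All are independent.

(ii) $h$ is even, and is concave and nondecreasing on $[0,\infty)$. It satisfies $h(0)=0<h(u)$ for $u\ne0$, and $h(u)=O(|u|^p)$ near $0$ for some $p\in(0,1]$.

(iii) Either $\delta>1$ or $3J^\circ<\delta\sup h$, where $J^\circ=\sigma^2/2+\mathbb Eh(X)/\delta$.

Part (iii) is automatic for unbounded $h$. Positive constants $c,C$ may change from line to line and never depend on $n$, $t$ or the method. By (ii),

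$$|h(u)-h(v)|\le h(u-v)\le C(|u-v|^p+|u-v|).\tag{4}$$

For vectors we put $\langle u,v\rangle=u^\top v/m$ and $|u|^2=\langle u,u\rangle$. For random variables we put $(e,e')=\mathbb E[ee']/\delta$ and $\|e\|^2=(e,e)$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm or the norm of $L^2[0,1]$.

Let $\operatorname{prox}_\nu(y)$ be a minimizer of $h(u)+(u-y)^2/(2\nu)$. It is nondecreasing in $y$ and unique for all but countably many $y$. Also $|\operatorname{prox}_\nu(y)|\le|y|$ and $(\operatorname{prox}_\nu(y)-y)^2\le2\nu h(y)$.

**Definition 1.** A *$t$-step method* accesses $(A,b)$ only through the value and gradient of $\frac12\|Ax-b\|_2^2$ at $t$ adaptively chosen points, and then outputs a point $x^t$. It may use $h$, the model parameters, $x^\natural$, private randomness and arbitrary measurable computations.

The three ADMM variants implemented in [1, Section 4], started from zero, use one such step per iteration. Indeed, their auxiliary variables and multipliers are linear combinations of residuals $Ax^j-b$, so their $x$-updates involve only past gradients. Revealing $x^\natural$ only strengthens our lower bounds.

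Let $X$, a uniform variable $U$ and a Brownian motion $B$ on $[0,1]$ be independent. Put $Z=B_1$ and $\mathcal F_q=\sigma(X,U,(B_r)_{r\le q})$. We use $U$ to generate any independent auxiliary variables.

**Definition 2.** A *plan* $\mathcal P$ consists of $e\in L^2(\mathcal F_1)$ and a number $\tau>0$ with $T:=\tau^2\ge\sigma^2+\|e\|^2$. Define $\gamma\in L^2[0,1]$ by $\int\gamma f=(e,\int f\,dB)$ for all $f\in L^2[0,1]$, and set

$$\bar\gamma=\int_0^1\gamma=(e,Z),\quad H=\frac{\mathbb Eh(X+e)}\delta,\quad D(q)=\|e-\mathbb E[e|\mathcal F_q]\|^2,\quad\psi=1-\frac DT,$$

$$J(\mathcal P)=\frac12\int_0^1(\tau-\gamma(q))^2dq+H,\qquad\mathcal G(\mathcal P)=\frac12(\tau-\bar\gamma)^2+H.$$

The plan is *$t$-admissible* if the iterates $q_0=0$, $q_s=\psi(q_{s-1})$ satisfy $q_{t+1}=1$. It is *admissible* if $\psi(q)\ge q$ for all $q$. Let $J_t$ and $J_\infty$ be the infima of $J$ over these two classes, and let $\mathcal G_*$ be the infimum of $\mathcal G$ over all plans.

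One should think of $e$ as a typical coordinate of $x^t-x^\natural$, and of $B$ as the information revealed by gradients. One gradient advances time from $q$ to at most $\psi(q)$.

The function $\psi$ is continuous and nondecreasing, with $\psi(0)\ge\sigma^2/T$ and $\psi(1)=1$. Also $\|\gamma\|_2^2\le T/\delta$. A $t$-admissible plan satisfies

$$\psi(q)-q\ge q_s-q\qquad(q_{s-1}\le q<q_s),\tag{5}$$

so it is admissible. Jensen's inequality and the plan $\tau=\sigma$, $e=0$ give $\mathcal G_*\le J_\infty\le J_{t+1}\le J_t\le J^\circ$.

**Definition 3.** Put $e_{\tau,\nu}=\operatorname{prox}_\nu(X+\tau Z)-X$. A *scalar solution* is a pair $\tau,\nu>0$ with

$$\tau^2=\sigma^2+\|e_{\tau,\nu}\|^2,\qquad\tau(1-1/\nu)=(e_{\tau,\nu},Z).\tag{6}$$

We identify it with the plan formed by $\tau$ and $e_{\tau,\nu}$. It is a *ground solution* if $\mathcal G=\mathcal G_*$. Its de Almeida–Thouless parameter is

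$$\Lambda=\mathbb E[\operatorname{prox}_\nu'(X+\tau Z)^2]/\delta$$

if $\operatorname{prox}_\nu$ is locally absolutely continuous, and $\Lambda=\infty$ otherwise.

**Proposition 1.** *The following operations produce plans.*

(i) *(Mixing.) Every convex combination of the tuples $(T,H,\gamma,D)$ of two plans is the tuple of a plan.*

(ii) *(Time change.) Let $\phi$ be an increasing $C^1$ diffeomorphism of $[0,r]$ onto $[0,1]$, with $r\le1$, extended by $1$ on $[r,1]$. There is a plan $\mathcal P^\phi$ with the same $T$ and $H$, with $D^\phi=D\circ\phi$ and $\gamma^\phi=\sqrt{\phi'}\,\gamma\circ\phi$. Consequently*

$$J(\mathcal P^\phi)-J(\mathcal P)=\tau\int_0^1(\gamma-\gamma^\phi).\tag{7}$$

*For $\phi(q)=\min\{1,q/r\}$, this equals $\tau\bar\gamma(1-\sqrt r)$.*

(iii) *(Averaging.) For every plan $\mathcal P$ there is a plan with the same $T$ and with $J$ equal to $\mathcal G(\mathcal P)$.*

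**Proof.** For (i), use $U$ to choose between the two plans. For (ii), evaluate $e$ on the Brownian motion $\tilde B_{\phi(q)}=\int_0^q\sqrt{\phi'}\,dB$, and note that $\|\gamma^\phi\|_2=\|\gamma\|_2$. For (iii), evaluate $e$ on $qZ$ plus a Brownian bridge generated from $U$. This makes $\gamma$ constant and preserves $\bar\gamma$ and $H$. □

**Lemma 1** ([21,22]). *Let $G$ be a matrix with $m$ rows, and let $g,g'$ be vectors, all with independent standard Gaussian entries.*

(i) *For a closed subset $S$ of the unit sphere, with probability at least $1-e^{-r^2/2}$,*
$$\min_{u\in S}\|Gu\|_2\ge\sqrt{m-1}-\mathbb E\max_{u\in S}g^\top u-r.$$

(ii) *If $u,z$ range over compact sets and $\Psi$ is continuous, then*

$$\mathbb P\big(\min_u\max_z[z^\top Gu+\Psi]<v\big)\le2\,\mathbb P\big(\min_u\max_z[\|u\|_2\,z^\top g'-\|z\|_2\,g^\top u+\Psi]\le v\big).$$

**Lemma 2** ([10,11]). *Let $f_0,f_1,\dots$ be Lipschitz scalar maps and $f_{-1}=0$. Let $(N_k)$ be centered jointly Gaussian variables, independent of $X$, with covariances*

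$$\Sigma_{jk}=\sigma^2+\big(f_{j-1}(X+N_{j-1})-X,\ f_{k-1}(X+N_{k-1})-X\big).$$

*Put $\theta_k=\mathbb Ef_{k-1}'(X+N_{k-1})/\delta$, $x^0=0$, $z^{-1}=0$ and*

$$z^k=b-Ax^k+\theta_kz^{k-1},\qquad x^{k+1}=f_k(x^k+A^\top z^k).\tag{8}$$

*For fixed $j,k$ and $n\to\infty$, in probability, $\langle z^j,z^k\rangle\to\Sigma_{jk}$, and the empirical law of $x^{k+1}$ converges to that of $f_k(X+N_k)$ in the Wasserstein distance $W_2$.*

**Lemma 3** ([23, Section 8.3]). *Let $\mathcal C$ be convex, $f:\mathcal C\to\mathbb R$ convex, $I$ a compact interval and $S:\mathcal C\to C(I)$ affine. Suppose that some point has $S>0$ on $I$ and that $v=\inf\{f:S\ge0\}$ is finite. Then there is a finite measure $\mu\ge0$ on $I$ with $f-\int S\,d\mu\ge v$ on $\mathcal C$.*

We also use Pinsker's inequality and Talagrand's inequality $W_2^2(\mu,N(0,1))\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$ [24].

## 3. Algorithm and Convergence Analysis

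We first state the method that will prove optimal in the linear regime.

---

**Algorithm 1** Inertial residual form of AMP

**Input:** a scalar solution $\tau,\nu$, and Lipschitz maps $f_0,\dots,f_{k_0-1}$ with $\Sigma_{k_0k_0}=\tau^2$.

**Initialization:** run (8) to obtain $x^{k_0}$ and $z^{k_0}$. Set $\bar y^{k_0}=-z^{k_0}/\nu$ and $\eta=1/\nu-1$.

**For** $k=k_0,k_0+1,\dots$ **do**

1° $x^{k+1}=\operatorname{prox}_\nu(x^k-\nu A^\top\bar y^k)$.

2° $y^{k+1}=Ax^{k+1}-b$.

3° $\bar y^{k+1}=y^{k+1}+\eta(y^{k+1}-\bar y^k)$.

---

**Remark 1.** Step 3° is (3). Since $\operatorname{prox}_\nu$ is nondecreasing and nonconstant, (6) gives $\nu>1$, so $\eta\in(-1,0)$. The algorithm uses one gradient per iteration. It depends on the law of $X$ but not on $x^\natural$.

For the analysis, index the coordinates of $\mathbb R^{n+1}$ from $0$ and put

$$\bar A=\Big[-\frac w{\sigma\sqrt m},\ A\Big],\qquad W=\bar A^\top\bar A,\qquad\bar e(x)=(\sigma\sqrt m,\ x-x^\natural).$$

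Then $\bar A$ has i.i.d. $N(0,1/m)$ entries and $Ax-b=\bar A\bar e(x)$. A query at $x$ is equivalent to learning $W\bar e(x)$: the gradient gives coordinates $1,\dots,n$, and the value then determines coordinate $0$.

**Lemma 4.** *There are $\varepsilon_0,R>0$ with the following properties.*

(i) *Every plan with $\mathcal G\le J^\circ+\varepsilon_0$ has $\tau\le R$.*

(ii) *With probability at least $1-C/n$, we have $\|\bar A\|_{\rm op}\le C$, $|x^\natural|\le C$, and $|\bar e(x)|\le R$ whenever $F(x)\le mJ^\circ$.*

**Proof.** By Assumption 1(iii), we can choose $\varepsilon_0$ and $L_0$ so that $p_0=\delta(J^\circ+\varepsilon_0)/h(L_0)$ satisfies $\beta^2:=\min\{1,\sqrt{3p_0}\}/\delta<1$.

(i) The event $E=\{|X+e|>L_0\}$ has probability at most $p_0$, so $\|Z1_E\|\le\beta$ by Cauchy–Schwarz. Hence $\bar\gamma=(X+e,Z)\le\beta\tau+C$. Since $\tau-\bar\gamma\le\sqrt{2\mathcal G}$, the claim follows.

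(ii) The first two bounds are standard. If $F(x)\le mJ^\circ$, then $x=x'+x''$, where $x'$ has at most $p_0n$ nonzero entries and $\|x''\|_\infty\le L_0$. Thus $|Ax'|\le C$. By Cauchy–Schwarz, the set of unit vectors with this sparsity has $\mathbb E\max g^\top u\le\beta\sqrt{\delta n}$. Lemma 1(i) gives $|Ax'|\ge c|x'|$ for all such $x'$, outside an event of exponentially small probability. □

**Lemma 5.** *A scalar solution has $J=\mathcal G$, and there are $\pi_j\ge0$ with*

$$1-\psi(q)=\sum_{j\ge1}\pi_j(1-q^j),\qquad\Lambda=\sum_{j\ge1}j\pi_j.\tag{9}$$

*It is admissible if and only if $\Lambda\le1$. If $\Lambda<\infty$, then $h(u)+u^2/(2\nu)$ is convex.*

**Proof.** Since $e_{\tau,\nu}$ depends on $B$ only through $Z$, the function $\gamma$ is constant. Expand $e_{\tau,\nu}=\sum_ja_j(X)\mathrm{He}_j(Z)$ in orthonormal Hermite polynomials, and put $\pi_j=\|a_j(X)\|^2/T$. The conditional expectation of $\mathrm{He}_j(Z)$ given $\mathcal F_q$ is $q^{j/2}\mathrm{He}_j(B_q/\sqrt q)$, which gives the first identity.

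The second identity is the Hermite description of the Gaussian Sobolev norm. Here we use that a monotone function which agrees almost everywhere with a continuous one agrees with it everywhere. The admissibility criterion follows because $(1-\psi(q))/(1-q)$ increases to $\Lambda$ as $q\uparrow1$.

If $\Lambda<\infty$, then $\operatorname{prox}_\nu$ is continuous. It is unbounded in both directions, hence onto. So $h(u)+u^2/(2\nu)$ has a supporting line at every point. □

**Lemma 6.** *Let $K\ge0$ and $T_0=\tau_0^2$. Suppose that $\mathcal G+K(T-T_0)^2\ge v$ for all plans, and that plans $\mathcal P_j$ satisfy $T_j\to T_0$ and $\mathcal G(\mathcal P_j)\to v$. Then, along a subsequence, $e_j\to e_{\tau_0,\nu}$ in $L^2$ for a scalar solution $\tau_0,\nu$ with $\mathcal G=v$.*

**Proof.** Pass to a subsequence with $\bar\gamma_j\to\bar\gamma_0$, and put $\alpha=1-\bar\gamma_0/\tau_0$. The linearization of $\mathcal G$ in the variables $(T,\bar\gamma,H)$ at the limit is, up to constants,

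$$\begin{aligned}\Gamma(\mathcal P)&=\frac\alpha2T-\alpha\tau_0\bar\gamma+H\\&=\frac\alpha2(T-\sigma^2-\|e\|^2)+\frac1\delta\mathbb E\Big[h(X+e)+\frac\alpha2(e-\tau_0Z)^2\Big]+\text{const}.\end{aligned}\tag{10}$$

Mix $\mathcal P_j$ with an arbitrary plan $\mathcal P$ of weight $\lambda$, let $j\to\infty$, and differentiate at $\lambda=0$. This gives $\Gamma(\mathcal P)\ge\lim\Gamma(\mathcal P_j)$.

If $\alpha<0$, then $\Gamma$ is unbounded below, which is impossible. If $\alpha=0$, the choice $e=-X$ shows that $H_j\to0$. Then $X+e_j$ tends to $0$ in probability and is bounded in $L^2$. So $\bar\gamma_0=0$ and $\alpha=1$, a contradiction.

Hence $\alpha>0$, and we put $\nu=1/\alpha$. Along $\mathcal P_j$, the first term on the second line of (10) tends to $0$, and the integrand converges in $L^1$ to its pointwise minimum. That minimum is almost surely attained only at $e_{\tau_0,\nu}$. Thus $e_j\to e_{\tau_0,\nu}$ in probability, and the $e_j^2$ are uniformly integrable. This gives convergence in $L^2$, both equations (6), and $\mathcal G=v$. □

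With $K=0$, Lemmas 4 and 6 show that ground solutions exist and form a compact set. By (9), $\Lambda$ is lower semicontinuous on this set. We denote its minimum by $\Lambda_*$.

The next lemma is an adaptive Cholesky factorization, as in [19]. Let $k\le m/2$. Let $v_1,\dots,v_k$ be orthonormal for $\langle\cdot,\cdot\rangle$, where $v_s$ is determined by $x^\natural$, private randomness and $(Wv_j)_{j<s}$. Let $\Pi_s$ be the projection onto $\{v_1,\dots,v_s\}^\perp$.

**Lemma 7.** *There are standard Gaussian vectors $g_s\in\{0\}\times\mathbb R^n$ and a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E^2\le Ck^2/n$ such that:*

(i) *$g_s$ is independent of $x^\natural$, $(v_j)_{j\le s}$, $(g_j)_{j<s}$ and all earlier information. It can be computed from $(Wv_j)_{j\le s}$ and fresh randomness.*

(ii) *For all $u\in\operatorname{span}(v_1,\dots,v_k)$,*

$$\Big|\langle u,Wu\rangle^{1/2}-\Big(\sum_{s\le k}\langle v_s-g_s,u\rangle^2\Big)^{1/2}\Big|\le\mathcal E|u|.\tag{11}$$

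**Proof.** Starting from $R_0=\bar A$, define

$$c_s=|R_{s-1}v_s|,\quad p_s=\frac{R_{s-1}v_s}{c_s\sqrt m},\quad\ell_s=\sqrt m\,R_{s-1}^\top p_s,\quad R_s=(I-p_sp_s^\top)R_{s-1}.$$

Then $W=\sum_{j\le s}\ell_j\ell_j^\top/m+R_s^\top R_s$, and $R_sv_j=0$ for $j\le s$. Therefore $Wu=\sum_{j\le s}\langle\ell_j,u\rangle\ell_j$ on the span of $v_1,\dots,v_s$. Since $\langle\ell_s,v_s\rangle=c_s>0$, the lists $(Wv_j)_{j\le s}$ and $(\ell_j)_{j\le s}$ determine each other.

Given the first $s-1$ stages, $R_{s-1}$ is a Gaussian matrix with entry variance $1/m$, acting from $\{v_j\}_{j<s}^\perp$ to $\{p_j\}_{j<s}^\perp$. This follows by induction from rotational invariance, because each stage removes one column and one row. Hence $mc_s^2$ has the law $\chi^2_{m-s+1}$, and $\ell_s=c_sv_s+\Pi_s\ell_s$, where $\Pi_s\ell_s$ is conditionally standard Gaussian on the range of $\Pi_s$.

Add to $-\Pi_s\ell_s$ a fresh standard Gaussian vector in $\operatorname{span}(v_1,\dots,v_s)$, and set coordinate $0$ to zero. Call the result $g_s$. Then (i) holds, and $\mathbb E|\ell_s-v_s+g_s|^2\le Ck/n$. Take $\mathcal E^2=\sum_s|\ell_s-v_s+g_s|^2$. □

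**Theorem 1** (Optimal value after $t$ steps). *Let $\omega=\min\{1/40,p/2\}$, let $n$ be sufficiently large, and let $1\le t\le n^\omega$.*

(i) *Every $t$-step method has $F(x^t)/m\ge J_t-n^{-\omega}$ with probability at least $1-n^{-\omega}$.*

(ii) *Some $t$-step method has $F(x^t)/m\le J_t+n^{-\omega}$ with probability at least $1-n^{-\omega}$.*

**Proof.** Put $k=t+1$.

(i) We extract a plan from a random coordinate of a successful run. Orthonormalize the queried vectors and then $\bar e=\bar e(x^t)$, adding an arbitrary new direction whenever one is dependent on its predecessors. This gives $v_1,\dots,v_k$ and $\bar e=\sum_s\hat\zeta_sv_s$.

Let $E$ be the event that $F(x^t)/m<J_t-n^{-\omega}$, that $\mathcal E\le kn^{-1/4}$, and that the bounds of Lemma 4(ii) hold. The last two conditions fail with probability $O(n^{-1/2})$. So it suffices to refute $\mathbb P(E)\ge1/n$.

Suppose that this inequality holds. On $E$ we have $\|\hat\zeta\|_2\le R$. By a covering argument, there is a deterministic $\zeta$ such that $E\cap\{\|\hat\zeta-\zeta\|_2\le1/n\}$ has probability at least $n^{-1}(Cn)^{-k}$. Let $\mathbb Q$ be $\mathbb P$ conditioned on this event. Then

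$$\Delta:=\mathrm{KL}(\mathbb Q\|\mathbb P)/n\le Ck(\log n)/n.$$

Under $\mathbb Q$, choose an independent uniform index in $\{1,\dots,n\}$. Let $\tilde X,V_1,\tilde G_1,\dots,V_k,\tilde G_k,\tilde e$ be the corresponding coordinates of $x^\natural,v_1,g_1,\dots,v_k,g_k,\bar e$. Under $\mathbb P$, the law of $x^\natural$ and the conditional law of each $g_s$ are product measures. The chain rule, superadditivity and convexity of relative entropy therefore give

$$\mathrm{KL}(\tilde X\,\|\,X)+\sum_s\mathbb E\,\mathrm{KL}\big(\tilde G_s\mid\tilde X,V_1,\tilde G_1,\dots,V_s\ \big\|\ N(0,1)\big)\le\Delta.$$

Couple $\tilde X$ with $X$ by Pinsker's inequality. Given its predecessors, couple each $\tilde G_s$ with a standard Gaussian $G_s$ by Talagrand's inequality, using fresh randomness. Then $G_s$ is independent of $X,(V_j)_{j\le s},(G_j)_{j<s}$, and

$$\mathbb Q(X\ne\tilde X)\le\sqrt\Delta,\qquad\sum_s\mathbb E(G_s-\tilde G_s)^2\le2\Delta.\tag{12}$$

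After changing the signs of some pairs $v_s,g_s$, we may assume that $\zeta_s\ge0$. Put $e=\sum_s\zeta_sV_s$. Orthonormality and $m\le\delta n$ give

$$\Big\|\sum_sa_sV_s\Big\|^2\le\sum_sa_s^2\quad(a_s\in\mathbb R),\qquad\|e-\tilde e\|\le\frac1n,\qquad\sigma^2+\|e\|^2\le\|\zeta\|_2^2+\frac Cn.$$

Obtain $\zeta'$ from $\zeta$ by increasing $\zeta_1^2$ by this $C/n$. Put $T=\|\zeta'\|_2^2$ and $r_s=\sum_{j\le s}\zeta_j'^2/T$.

We can realize the same joint law with $V_s$ a function of $X,U,(G_j)_{j<s}$. We take $G_s$ to be the normalized increment of $B$ on $[r_{s-1},r_s]$, or generate it from $U$ if this interval is degenerate. This defines a plan. Since $V_1,\dots,V_s$ are $\mathcal F_{r_{s-1}}$-measurable,

$$D(r_{s-1})\le\Big\|\sum_{j>s}\zeta_jV_j\Big\|^2\le T(1-r_s).$$

So $\psi(r_{s-1})\ge r_s$, and the plan is $t$-admissible. Its $\gamma$ is constant on each interval, whence

$$J_t\le\frac12\sum_s\big(\zeta_s'-(e,G_s)\big)^2+H.$$

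By (12) and Bessel's inequality, the vector with entries $\zeta_s'-(e,G_s)$ lies within $C(\sqrt\Delta+n^{-1/2})$ of the vector with entries $\mathbb E_{\mathbb Q}\langle v_s-g_s,\bar e\rangle$. By (4), (12) and Cauchy–Schwarz,

$$H\le\frac1m\mathbb E_{\mathbb Q}\sum_ih(x_i^t)+C(\Delta^{1/4}+n^{-p}).$$

Jensen's inequality and (11) now give

$$J_t\le\mathbb E_{\mathbb Q}F(x^t)/m+C(kn^{-1/4}+\Delta^{1/4}+n^{-p}).$$

The error is $o(n^{-\omega})$, which contradicts the definition of $E$.

(ii) Take a $t$-admissible plan with $J\le J_t+1/n$, so that $\tau\le R$. Clip $e$ to $[-L,L]$, where $L=n^{1/8}$, and keep $\tau$. Clipping does not increase $\|e\|$ or $D$, so the plan stays $t$-admissible. It alters $e$ on an event of probability $O(L^{-2})$. By Hölder's inequality and (4), it changes $\gamma$ (in $L^2$) and $H$ by $O(L^{-1/2})$.

Let $q_s$ be the iterates of the clipped plan, and put $\zeta_s=\sqrt{T(q_s-q_{s-1})}$. Let $G_s$ be the normalized increments of $B$ on this grid, with independent dummy variables for degenerate intervals. Absorb the Brownian bridges on the intervals into $U$, and put $M_s=\mathbb E[e|X,U,G_1,\dots,G_s]$. Then $\|e-M_s\|^2\le T(1-q_{s+1})$ and $M_t=e$.

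The method draws independent copies $U_i$ of $U$. Once it knows $g_1,\dots,g_s$, it forms

$$\mathbf M_s=\Big(\sigma\sqrt m,\ \big(M_s(x_i^\natural,U_i,g_{1i},\dots,g_{si})\big)_{1\le i<n},\ \sqrt{m(T-\sigma^2-\|e\|^2)}\Big).$$

For $s\le k$ it chooses a unit vector $v_s$, orthogonal to its predecessors, with

$$\langle v_s,\mathbf M_{s-1}\rangle=\min\{\zeta_s,\ |\Pi_{s-1}\mathbf M_{s-1}|\}.$$

We choose $v_1$ with nonzero coordinate $0$. Then $v_s$ or $v_s+v_1$ is a multiple of some $\bar e(x)$, so one query gives $Wv_s$. After $t$ queries, the method outputs $x^t$ with $\bar e(x^t)=\mathbf M_t$. The vectors $v_k,g_k$ are used only in the analysis.

Each of the following $O(k^2)$ quantities has second moment $O(L^2/n)$:

$$\langle v_j,\mathbf M_s-\mathbf M_{j-1}\rangle\quad(j\le s),\qquad|\mathbf M_s|^2-T+\|e-M_s\|^2,$$

$$\langle g_s,\mathbf M_t\rangle-(e,G_s),\qquad\frac1m\sum_ih(x_i^t)-H.$$

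For the first, condition on the information available when $v_j$ is chosen. The coordinates of $\mathbf M_s-\mathbf M_{j-1}$ are then independent, centered and bounded by $2L$. The others are centered i.i.d. averages, up to terms of order $n^{-1/2}$ in $L^2$.

Outside an event of probability $O(k^2n^{-1/4})$, all these quantities are at most $\epsilon=n^{-1/4}$ in absolute value, and also $\mathcal E\le k\epsilon$, $|g_s|\le C$ and $\|W\|_{\rm op}\le C$. Then

$$|\Pi_{s-1}\mathbf M_{s-1}|^2\ge Tq_s-\epsilon-\sum_{j<s}(\zeta_j+\epsilon)^2\ge\zeta_s^2-Ck\epsilon.$$

Hence $|\langle v_s,\mathbf M_t\rangle-\zeta_s|\le C\sqrt{k\epsilon}$ and $|\Pi_k\mathbf M_t|^2\le Ck\sqrt\epsilon$. Applying (11) to $\mathbf M_t-\Pi_k\mathbf M_t$ gives

$$F(x^t)/m\le\frac12\sum_s\big(\zeta_s-(e,G_s)\big)^2+H+Ckn^{-1/16}.$$

By Jensen's inequality on each interval, the sum is at most $\int(\tau-\gamma)^2$. Since $kn^{-1/16}=o(n^{-\omega})$, the proof is complete. □

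We now determine how fast $J_t$ decreases.

**Theorem 2** (No acceleration). *We always have $J_t\le J_\infty+C/t$. Suppose that no scalar solution has both $\Lambda\le1$ and $\mathcal G=J_\infty$. Then*

$$c/t\le J_t-J_\infty\le C/t\qquad(t\ge1).\tag{13}$$

*In that case, for large $n$ and $1\le t\le n^{\omega/2}$, every $t$-step method satisfies $F(x^t)-\inf F\ge cm/t$ with probability at least $1-2n^{-\omega}$.*

**Proof.** *Upper bound.* Put $C_1=2R^2/\sigma^2$. We may assume $t\ge C_1$. Take a nearly optimal admissible plan, so that $\tau\le R$, and apply the time change $\phi(q)=\min\{1,(1+C_1/t)q\}$.

For $q\ge1/C_1$, we have $\psi(\phi(q))\ge\phi(q)\ge\min\{1,q+1/t\}$. For $q<1/C_1$, we have $\psi(\phi(q))\ge\sigma^2/R^2\ge q+1/t$. So the new plan is $t$-admissible. By (7), its value increases by at most $C/t$.

*Lower bound.* Since $J_t$ is nonincreasing, it suffices to refute $\liminf t(J_t-J_\infty)=0$. Suppose that, along a subsequence, there are $t$-admissible plans $\mathcal P_t$ with

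$$\epsilon_t:=J(\mathcal P_t)-J_\infty=o(1/t),\qquad T_t\to T_0.$$

We will show that the multiplier of the constraint $\psi(q)\ge q$ vanishes in the limit, so that the constraint can be dropped.

*Step 1: a multiplier.* Put $f_t(\mathcal P)=J(\mathcal P)+K(T-T_t)^2$. This function is affine in $H$, and its second derivative in the direction $(\dot T,\dot\gamma)$ is

$$\|\dot\gamma\|_2^2-\frac{\dot T}{\sqrt T}\int\dot\gamma+\Big(2K+\frac{\bar\gamma}{4T^{3/2}}\Big)\dot T^2.$$

Since $T\ge\sigma^2$ and $|\bar\gamma|\le\sqrt{T/\delta}$, we can fix $K$ so that this is at least $\frac12(\|\dot\gamma\|_2^2+\dot T^2)$. The slack

$$S(q)=T(\psi(q)-q)=T(1-q)-D(q)$$

is affine under mixing.

Fix $\vartheta\in(0,1/4)$, and put $I=[\vartheta/2,1-\vartheta/2]$ and $I'=[\vartheta,1-\vartheta]$. Let $\mathcal C$ be the convex set of tuples of plans with $S\ge0$ outside $I$. The plan $\tau=\sigma$, $e=0$ has $S=\sigma^2(1-q)>0$ on $I$. Lemma 3 gives a measure $\mu_t\ge0$ on $I$ with

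$$\mathcal L(\mathcal P):=f_t(\mathcal P)-\int S\,d\mu_t\ge v_t\ge J_\infty\qquad(\mathcal P\in\mathcal C),\tag{14}$$

where $v_t$ is the infimum of $f_t$ over admissible plans. In particular,

$$\int S_{\mathcal P_t}\,d\mu_t\le\epsilon_t.\tag{15}$$

*Step 2: regularity of the multiplier.* Apply (14) to the equal mixture of two plans in $\mathcal C$. Strong convexity gives

$$\mathcal L(\mathcal P)+\mathcal L(\tilde{\mathcal P})-2v_t\ge\tfrac18\big(\|\gamma-\tilde\gamma\|_2^2+(T-\tilde T)^2\big).\tag{16}$$

Fix a large $t$, and choose admissible plans $\mathcal P^j$ with $f_t(\mathcal P^j)\to v_t$. Then $\mathcal L(\mathcal P^j)\to v_t$. By (16), the pairs $(T^j,\gamma^j)$ converge to some $(\tau^2,\gamma)$. Lemma 4 gives $\sigma\le\tau\le R$.

Let $\chi$ be smooth with compact support in the interior of $I$, and put $\phi(q)=q+\varepsilon\chi(q)$ for small $|\varepsilon|$. The time-changed plan $(\mathcal P^j)^\phi$ belongs to $\mathcal C$, and its slack is

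$$S_{\mathcal P^j}\circ\phi+\varepsilon T^j\chi\ge\varepsilon T^j\chi.$$

Apply (16) to $\mathcal P^j$ and $(\mathcal P^j)^\phi$, use (7), and let $j\to\infty$. Since

$$\int\gamma^\phi=\int\gamma\,(\phi'\circ\phi^{-1})^{-1/2}=\int\gamma-\frac\varepsilon2\int\gamma\chi'+O(\varepsilon^2),$$

we obtain

$$\frac18\|\gamma^\phi-\gamma\|_2^2\le\varepsilon\Big(\frac\tau2\int\gamma\chi'-\tau^2\int\chi\,d\mu_t\Big)+C_\chi\varepsilon^2,\tag{17}$$

with $C_\chi$ independent of $t$. Both signs of $\varepsilon$ are allowed, so the bracket vanishes. Thus $\mu_t=-\gamma'/(2\tau)$ as distributions in the interior of $I$.

Now fix $\chi$ equal to $1$ on an open interval $I''\supset I'$. Then (17) yields

$$\int_{I''}\big(\gamma(q+\varepsilon)-\gamma(q)\big)^2dq\le8C_\chi\varepsilon^2.$$

So $\gamma'\in L^2(I'')$. Therefore $\mu_t$ has a density on $I'$ whose $L^2$ norm is at most a constant $C_\vartheta$ independent of $t$.

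*Step 3: the multiplier vanishes.* By (5), for each $\lambda>0$ the set where $S_{\mathcal P_t}<\sigma^2\lambda/t$ has Lebesgue measure at most $(t+1)\lambda/t\le2\lambda$. Use Step 2 on this set and (15) on its complement. This gives

$$\mu_t(I')\le C_\vartheta\sqrt{2\lambda}+\frac{t\epsilon_t}{\sigma^2\lambda}.$$

Letting $t\to\infty$ and then $\lambda\to0$, we conclude that $\mu_t(I')\to0$.

*Step 4: removal of the constraint.* Let $\mathcal P$ be any plan, and take $\vartheta\le\sigma^2/T$. Apply Proposition 1(iii), followed by the time change $\min\{1,q/(1-\vartheta)\}$. The resulting plan has $\psi\ge\vartheta$ everywhere and $\psi=1$ on $[1-\vartheta,1]$. So its slack is nonnegative outside $I'$ and at least $-T$ on $I'$. By (14),

$$\mathcal G(\mathcal P)+\tau\bar\gamma(1-\sqrt{1-\vartheta})+K(T-T_t)^2\ge J_\infty-T\mu_t(I').$$

Let $t\to\infty$ and then $\vartheta\to0$. We find that $\mathcal G+K(T-T_0)^2\ge J_\infty$ for every plan.

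Since $\mathcal G\le J$, it follows that $\mathcal G(\mathcal P_t)\to J_\infty$. By Lemma 6, a subsequence converges in $L^2$ to a scalar solution with $\mathcal G=J_\infty$. Admissibility passes to this limit, so $\Lambda\le1$ by Lemma 5. This contradicts the hypothesis and proves (13).

Finally, Theorem 1(ii) with $\lfloor n^\omega\rfloor$ steps gives $\inf F/m\le J_\infty+Cn^{-\omega}$. Combining this with Theorem 1(i) and (13) proves the last assertion. □

**Theorem 3** (Optimal linear rate). *Suppose that $h(u)+\rho u^2/2$ is convex for some $\rho\ge0$, that every ground solution has $\nu\rho<1$, and that $\Lambda_*<1$. Then $\inf F/m\to J_\infty=\mathcal G_*$ in probability, and*

$$\lim_{t\to\infty}(J_t-J_\infty)^{1/t}=\Lambda_*.$$

**Proof.** *Upper bound.* A ground solution with $\Lambda=\Lambda_*$ is admissible, so $J_\infty=\mathcal G_*$. By (9), its iterates satisfy $1-q_t\le\Lambda_*^t$.

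Replace $e$ by $\mathbb E[e|\mathcal F_{q_t}]$ and keep $\tau$. The new $D$ is no larger than the old one and vanishes on $[q_t,1]$, so the new plan is $t$-admissible. Its $\gamma$ equals $\bar\gamma1_{[0,q_t]}$. Conditional Jensen's inequality for $h(u)+\rho u^2/2$ shows that $H$ increases by at most $\rho D(q_t)/2$, with the old $D$. Hence $J_t-J_\infty\le C\Lambda_*^t$.

*Lower bound.* Choose $t$-admissible plans $\mathcal P_t$ with $\epsilon_t:=J(\mathcal P_t)-J_\infty\le J_t-J_\infty+t^{-t}$. By Lemmas 4 and 6, it suffices to consider a subsequence converging to a ground solution $\tau,\nu$. Then $\alpha_t:=1-\bar\gamma_t/\tau_t\to1/\nu>\rho$.

Put $\hat e_t=e_{\tau_t,1/\alpha_t}$, and let $\hat{\mathcal P}_t$ be its plan with $T=\sigma^2+\|\hat e_t\|^2$. Define

$$d_t^2=\|e_t-\hat e_t\|^2+(T_t-\sigma^2-\|e_t\|^2).$$

In (10), with parameters $\tau_t$ and $\alpha_t$, the integrand is uniformly strongly convex for large $t$. So $\Gamma(\mathcal P_t)-\Gamma(\hat{\mathcal P}_t)\ge cd_t^2$. The values of $T$ and $\bar\gamma$ for the two plans differ by $O(d_t)$. Mixing with weight $\lambda$ therefore gives

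$$\mathcal G_*\le\mathcal G(\mathcal P_t)-(c\lambda-C\lambda^2)d_t^2.$$

A small fixed $\lambda$ yields $d_t^2\le C\epsilon_t$. In particular, $\hat e_t\to e_{\tau,\nu}$.

Fix $0<\Lambda'<\Lambda_*$. Choose $N$ and $r\in(0,1)$ so that the weights of the limit satisfy $\sum_{j\le N}j\pi_j(1-r^2)^{j-1}>\Lambda'$. The Hermite coefficients of $\hat e_t$ converge, and $1-q^j\ge jq^{j-1}(1-q)$. Hence, for large $t$, the nonincreasing function $\hat D_t$ belonging to $\hat e_t$ satisfies

$$\hat D_t(q)\ge T_t\Lambda'\min\{1-q,r^2\}.$$

Let $q_s$ be the iterates of $\mathcal P_t$, and put $r_s=\min\{r,\sqrt{1-q_s}\}$. Since $\sqrt{D(q)}$ is $1$-Lipschitz in $e$,

$$r_s\ge\sqrt{\Lambda'}\,r_{s-1}-d_t/\sigma.$$

As $r_0=r$ and $r_{t+1}=0$, we get $d_t\ge\sigma r\Lambda'^{(t+1)/2}/(t+1)$. Thus $\liminf\epsilon_t^{1/t}\ge\Lambda'$, which proves the rate.

*The minimum.* This part follows the approach of [14]. Theorem 1(ii) gives $\inf F/m\le\mathcal G_*+o(1)$ in probability. For the converse, Lemma 4(ii) lets us restrict to $|\bar e|\le R$.

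Condition on $x^\natural$. Bound $\frac12|\bar A\bar e|^2$ below by the maximum of $\langle z,\bar A\bar e\rangle-\frac12|z|^2$ over a large ball, and apply Lemma 1(ii). Uniformly up to $o(1)$, the auxiliary objective is

$$\frac12\big(|\bar e|-\langle g,\bar e\rangle\big)_+^2+\frac1m\sum_ih(x_i).$$

The empirical law of the pairs $x_i^\natural,g_i$ converges in $W_2$ to the joint law of $X,Z$. An optimal coupling turns each $x$ into a plan with $\tau=|\bar e|$ for which this expression equals $\frac12(\tau-\bar\gamma)_+^2+H+o(1)$, uniformly in $x$.

If $\bar\gamma>\tau$, mix the plan with a version driven by an independent copy of $Z$. This lowers $\bar\gamma$ to $\tau$ without changing $T$ or $H$. So in either case the expression is at least $\mathcal G_*-o(1)$. □

Put $\operatorname{mmse}(s)=\mathbb E\operatorname{Var}(X\mid X+\sqrt sZ)$ and $\Theta(s)=\sigma^2+\operatorname{mmse}(s)/\delta$.

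**Theorem 4** (Optimality of Algorithm 1). *Assume the hypotheses of Theorem 3, and suppose that $\Theta$ has exactly one positive fixed point. For a ground solution with $\Lambda=\Lambda_*$, the input maps of Algorithm 1 exist. For each fixed $k>k_0$, the gap $(F(x^k)-\inf F)/m$ converges in probability to a number at most $2\tau^2\Lambda_*^{k-k_0-1}$.*

**Proof.** Let $s_*$ be the fixed point. The map $\Theta$ is continuous and nondecreasing, with values in $[\sigma^2,\Sigma_{00}]$. So its iterates from $\Sigma_{00}$ converge to $s_*$, and $\Theta(s)<s$ holds exactly when $s>s_*$.

The posterior mean is real analytic. The map $\operatorname{prox}_\nu$ is not: it is nonconstant, and it vanishes near $0$ because $h(u)\ge h(1)|u|$ on $[-1,1]$. Hence (6) gives $\tau^2>\Theta(\tau^2)$, so $\tau^2>s_*$. Lipschitz approximations of finitely many posterior means therefore give $\Sigma_{k_0k_0}<\tau^2$ for some $k_0\ge1$. Adding a suitable constant to the last map gives equality.

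Take $f_k=\operatorname{prox}_\nu$ for $k\ge k_0$. This map is Lipschitz because $\nu\rho<1$. By (6) and Gaussian integration by parts, $\Sigma_{kk}=\tau^2$ and $\theta_{k+1}=\theta:=1-1/\nu$. With $\bar y^k=-z^k/\nu$, the recursion (8) is Algorithm 1.

For $k>k_0$, put $\varrho_k=\Sigma_{k,k-1}/\tau^2\in[-1,1]$. As in [12], the Hermite expansion gives

$$1-\varrho_{k+1}=\sum_j\pi_j(1-\varrho_k^j)\le\Lambda_*(1-\varrho_k).$$

Since $b-Ax^k=z^k-\theta z^{k-1}$, Lemma 2 shows that

$$F(x^k)/m\to\tfrac12\tau^2(1+\theta^2-2\theta\varrho_k)+H=\mathcal G_*+\theta\tau^2(1-\varrho_k).$$

Theorem 3 completes the proof. □

## 4. Applications

We return to the two test problems of [1], in the idealized form given by Assumption 1.

### 4.1. Signal Recovery

**Corollary 1.** *Let $h(u)=\kappa|u|^{1/2}$. For all $\kappa,\delta,\sigma>0$ and every $X$ with a finite fourth moment, $J_t-J_\infty$ has exact order $1/t$. For large $n$ and $1\le t\le n^{1/80}$, every $t$-step method satisfies*

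$$F(x^t)-\min F\ge cm/t$$

*with probability at least $1-2n^{-1/40}$.*

**Proof.** Assumption 1(ii) and (iii) hold. Since $h''(u)\to-\infty$ as $u\downarrow0$, no function $h(u)+u^2/(2\nu)$ is convex. By Lemma 5, every scalar solution has $\Lambda=\infty$. Apply Theorem 2. □

In this range, no choice of inertial terms, multiplier extrapolation, restarts or line searches can give the $O(1/t^2)$ optimality gap familiar from convex optimization.

The $\ell_1$ penalty behaves differently. There $\rho=0$ and $\operatorname{prox}_\nu'\in\{0,1\}$, so (6) gives $\Lambda=1-1/\nu<1$. Theorem 3 therefore always applies to it.

### 4.2. SCAD Penalty Problem

For (2) we have $\rho=1/(a-1)$ and $\sup h=(a+1)\kappa^2/2$. The experiments in [1] use $a=5$, $\kappa=0.1$, $\sigma^2=10^{-3}$, sparsity at most $0.1$ and $\delta\ge10/13$. These values satisfy Assumption 1(iii).

**Corollary 2.** *Both regimes occur for SCAD.*

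(i) *If $\delta>1$ and $\mathbb P(\sigma|Z|>a\kappa)>\delta(a-2)/(a-1)$, then all conclusions of Theorem 2 hold.*

(ii) *Fix $\delta,a,\kappa$. If $\sigma$ and $\mathbb P(X\ne0)$ are sufficiently small, then Assumption 1(iii) and the hypotheses of Theorems 3 and 4 hold.*

**Proof.** (i) Suppose that a scalar solution has $\Lambda<\infty$. By Lemma 5, $\nu\le a-1$, and so $\operatorname{prox}_\nu(y)=y$ for $|y|>a\kappa$. Then (6) gives

$$\frac{a-2}{a-1}\ge1-\frac1\nu\ge\frac{\mathbb P(|X+\tau Z|>a\kappa)}\delta\ge\frac{\mathbb P(\sigma|Z|>a\kappa)}\delta,$$

a contradiction.

(ii) Consider models with $\sigma\to0$ and $\mathbb P(X\ne0)\to0$, and any ground solutions for them. Then $H\le J^\circ\to0$. So Assumption 1(iii) eventually holds, and $e\to0$ in probability.

We claim that $e/\tau\to0$ in probability. This is clear along subsequences where $\tau$ is bounded below. Where $\tau\to0$, it follows because $\nu>1$ implies $\operatorname{prox}_\nu=0$ on $[-\kappa,\kappa]$.

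Since $\|e/\tau\|\le1$, we obtain $1-1/\nu=(e/\tau,Z)\to0$. Hence eventually $\nu\rho<1$. As $0\le\operatorname{prox}_\nu'\le1/(1-\nu\rho)$, we also have $\Lambda\le(1-1/\nu)/(1-\nu\rho)\to0$.

It remains to show that $\Theta$ has one fixed point. Put $V=\operatorname{Var}(Z\mid X+\sqrt sZ)$. Then $\operatorname{mmse}(s)=s\,\mathbb EV$, and $\operatorname{mmse}'(s)=\mathbb EV^2$ by [25]. Soft thresholding at level $\lambda\sqrt s$ shows that

$$\mathbb EV\le\mathbb P(X\ne0)(1+\lambda)^2+\mathbb E(|Z|-\lambda)_+^2.$$

So $\mathbb EV\to0$ uniformly in $s$. Since $\mathbb EV^3\le\mathbb EZ^6$, Cauchy–Schwarz gives $\mathbb EV^2\to0$ uniformly. Thus $\Theta$ is eventually a contraction. □

Part (ii) includes $\delta<1$, where $F$ is always nonconvex.

## 5. Conclusion

For Gaussian penalized least squares under Assumption 1, we have characterized the best objective value attainable with a given number of gradients, up to a small power of the dimension. For $\ell_{1/2}$, inertia cannot improve the order $1/t$. For SCAD with a sufficiently sparse signal and small noise, one recursive inertial term on the residual attains the best possible linear rate as the dimension tends to infinity.

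The lower bounds concern the optimality gap and do not exclude fast convergence to an inferior critical point. They do not cover methods that factorize $A$ or read its entries. The matching $O(1/t)$ method uses $x^\natural$, which is no restriction when $X=0$. We have not determined whether this use can be avoided in general, whether $J_\infty$ is the limiting minimum in the slow regime, or what the rate is at $\Lambda=1$.
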